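\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Optimal Surface Estimation in an Additive Functional Model with an Elliptical Predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The additive functional model relates a scalar response to a curve $X$ through $\int F_0(t,X(t))dt$. Wang and Ruppert studied its optimal prediction rate and asked when the surface $F_0$ itself can be estimated. We take up this question when $X$ is a transformation to $[0,1]$ of a Gaussian process or of a Gaussian scale mixture. For a smooth, strictly increasing transformation, bounded surfaces are identified up to a function of $t$ if and only if, outside a null set of times, no two values of the Gaussian process are perfectly correlated. Rank two can be enough, and a roughness-regularized estimate is then uniformly consistent. We also find the minimax rate over a Sobolev ball of order $m$, for normal errors, a clipped predictor, a nondegenerate analytic correlation function and a mixing law with a regular tail. The rate depends on the predictor only through that tail. It is $(\log n)^{-3m}$ for a Gaussian process and $n^{-2m/(2m+3+\alpha)}$ for a Student process with $\alpha$ degrees of freedom, whatever the rank and the eigenvalues. Up to logarithms, the Student rate also holds for the logistic and normal transformations. One linear estimate attains these rates without knowledge of the law of the predictor.\\

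\noindent{\it Keywords}: Functional regression, heavy tails, identifiability, minimax rate of convergence, Radon transform.
\end{abstract}

\section{Introduction}

Regression of a scalar on a curve is best understood for the functional linear model $Y=\alpha_0+\int_0^1\beta_0(t)X(t)dt+\epsilon$. There the covariance operator of $X$ decides what can be learned. The slope is identified exactly when this operator is injective \cite{cardot}, and its eigenvalues enter the optimal rates for estimation \cite{hall, yuan} and prediction \cite{cai}. A predictor of finite rank reveals only finitely many linear functionals of $\beta_0$.

A nonlinear alternative was proposed in \cite{mclean14} and \cite{muller}. We observe independent copies $(Y_i,X_i)$, $i=1,\ldots,n$, of a pair satisfying
\begin{equation}\label{equ:model}
Y=\eta_{F_0}(X)+\epsilon,\qquad \eta_F(X)=\int_0^1F\big(t,X(t)\big)dt,
\end{equation}
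where $F_0:[0,1]^2\to\RR$, and $\epsilon$ is independent of the predictor with mean zero and variance $\sigma^2\in(0,\infty)$. The curve is $X(t)=G\{Z(t)\}$, where $Z$ is the raw predictor and $G$ maps the line to $[0,1]$.

Wang and Ruppert \cite{wang} expressed the minimax prediction rate in (\ref{equ:model}) through the eigenvalues of a kernel built from the two-point distributions of $X$. They closed by asking when $F_0$ can be estimated consistently, with a view to testing linearity. They mentioned alignment of the reproducing and covariance kernels as an assumption that works in the linear case. The question matters because the fitted surface is what users of the model plot and interpret. The theory we know of concerns predictions \cite{muller, wang, reimherr}, and a practical test of linearity is given in \cite{mclean15}. For finitely many covariates, additive components are usually recovered by assuming a joint density that is bounded away from zero \cite{stone, jirak}. No such assumption is available for the values of a smooth curve.

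This paper studies estimation of the surface for elliptical predictors
\begin{equation}\label{equ:Z}
Z(t)=\mu(t)+\nu(t)V(t),\qquad V(t)=R\,W(t).
\end{equation}
Here $\mu$ and $\nu>0$ are continuous, $W$ is a centered Gaussian process with continuous paths, unit variance and correlation function $\rho$, and $R>0$ is an independent random scale. A constant $R$ gives a Gaussian process, and $R^2=\alpha/\chi^2_\alpha$ gives a Student process. Throughout, $G$ is either {\it smooth}, meaning an increasing $C^\infty$ diffeomorphism of $\RR$ onto $(0,1)$, or the {\it clipping map} $G(z)=\min\{\max(z,0),1\}$. A function of $t$ alone changes $\eta_F$ only by a constant, so the target is the centered surface $F_0^\circ$, where
$$F^\circ(t,x)=F(t,x)-\int_0^1F(t,y)dy.$$

Our first result is that, for smooth $G$ and bounded surfaces, perfect correlation between pairs of times is the only obstacle to identification. No alignment is needed, and the covariance of $Z$ need not be injective. A Gaussian random line $Z(t)=U_1+U_2t$ reveals only two moments of $\beta_0$ through $\int\beta_0Z$, but it identifies every bounded centered surface.

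Our second result gives the rate. Put
\begin{equation}\label{equ:tau}
\Lambda(\tau)=\E\exp\big\{-(\tau/R)^{2/3}\big\},\qquad\mbox{and let $\tau_n$ solve}\quad \tau^{2m+3}=n\Lambda(\tau).
\end{equation}
Suppose that the errors are normal, $G$ is the clipping map, $\mu,\nu\in C^m$, $\rho$ is analytic and nondegenerate, and $R$ has a regular tail. Then the minimax squared $L_2$ risk over a Sobolev ball of order $m$ is of order $\tau_n^{-2m}$. The correlation function affects only the constants. Two raw predictors with the same covariance can therefore have a logarithmic and a polynomial rate.

The reason is that (\ref{equ:model}) is tomography along random curves. Rapid variation of $F_0$ in $t$ is detected by curves that cross the square steeply, and the tail of $R$ decides how many of these there are. We borrow the projection-slice identity and filtered backprojection from the theory of the Radon transform \cite{natterer}. The closest statistical precedent we know is the linear random coefficient model, where the tails of a finite-dimensional design govern Radon inversion \cite{hoderlein, holzmann} and missing directions are filled in by extrapolation \cite{gaillac}. Our identification theorem is a continuum analogue of the uniqueness, up to polynomials, of finite sums of ridge functions \cite{buhmann}.

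Section 2 gives the condition for consistent estimation. Section 3 contains the minimax lower bound, and Section 4 an estimate that attains it. Section 5 discusses consequences and limitations. All proofs are in Section 6.

\section{Consistent Estimation}

In this section $R$ is arbitrary. We write $\|\cdot\|$ for the norm of $L_2=L_2([0,1]^2)$ and $H^m$ for the Sobolev space on $[0,1]^2$ of integer order $m\ge2$. The relevant condition involves only pairs of times.
\begin{enumerate}
\item[(C1)] There is a Borel set $E\subset[0,1]$ of full measure such that $|\rho(s,t)|<1$ for all distinct $s,t\in E$.
\end{enumerate}

\begin{theorem}\label{thm:id}
Let $G$ be smooth. Then (C1) holds if and only if every bounded Borel function $F$ for which $\eta_F(X)$ is almost surely constant satisfies $F^\circ=0$ almost everywhere. Condition (C1) is also sufficient when $G$ is the clipping map.
\end{theorem}

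Let $K$ be a continuous reproducing kernel on $[0,1]^2$, and let $\widehat F_{n\lambda}$ minimize
\begin{equation}\label{equ:ridge}
{1\over n}\sum_{i=1}^n\big\{Y_i-\eta_F(X_i)\big\}^2+\lambda\|F\|^2_{{\cal H}(K)}.
\end{equation}
This is the estimate of \cite{wang} with the full squared norm as penalty. Fix a radius $L>0$.

\begin{theorem}\label{thm:cons}
(i) If (C1) holds and $n^{-1/2}\le\lambda\to0$, then
$$\sup_{\|F_0\|_{{\cal H}(K)}\le L}\E\big\|\widehat F_{n\lambda}^\circ-F_0^\circ\big\|_\infty^2\to0.$$
(ii) Let $G$ be smooth, $\mu,\nu\in C^m$, and $\rho$ real analytic on $[0,1]^2$. If (C1) fails, then some $F\in H^m$ has $F^\circ\ne0$ and $\eta_F(X)=0$ almost surely. Hence no estimate of $F_0^\circ$ is consistent on a ball of $H^m$.
\end{theorem}

Unboundedness of the predictor plays a real part here. Suppose instead that $Z=\sum_{j\le d}U_j\phi_j$ has bounded scores, as in the first simulation of \cite{wang}, and that $G$ is smooth. Take a smooth $\beta\neq0$ orthogonal to all $\phi_j$. Any smooth $F$ that equals $\beta(t)G^{-1}(x)$ on the range of $X$ has $\eta_F(X)=0$.

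\section{Minimax Lower Bound}

From now on the parameter space is ${\cal F}=\{F:\|F\|_{H^m}\le L\}$. Let $T(r)=\PP(R\ge r)$. The notation $a\asymp b$ means $ca\le b\le Ca$ for positive constants $c$ and $C$. We use two conditions on the tail.
\begin{enumerate}
\item[(C2)] $T(r)\asymp S(r)$ for $r>0$, where $u\mapsto\log S(e^u)\in[-\infty,0]$ is concave and upper semicontinuous.
\item[(C3)] $T(r)\asymp\min(1,r^{-\alpha})$ for some $\alpha>0$.
\end{enumerate}
Condition (C2) covers constant, Weibull and lognormal scales, and (C3) is a special case of it. Since $\Lambda$ is positive, continuous and decreasing, $\tau_n$ in (\ref{equ:tau}) is unique and tends to infinity.

\begin{theorem}\label{thm:low}
Let the errors be normal, $\mu,\nu\in C^m$, and $G$ smooth or the clipping map. Suppose either that (C2) holds and $\rho$ is real analytic on $[0,1]^2$, or that (C3) holds and $W$ has $C^\infty$ paths. Then
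$$\liminf_{n\to\infty}\ \tau_n^{2m}\inf_{\check F}\sup_{F_0\in{\cal F}}\E\|\check F-F_0^\circ\|^2>0,$$
where the infimum is over all estimates, including those that use the law of $Z$.
\end{theorem}

\section{A Linear Estimate}

\subsection{Construction}

For weight functions $w=(w_1,\ldots,w_n)\in L_2^n$, define
\begin{equation}\label{equ:Q}
Q_n(w)=\sup_{\|F\|_{H^m}\le1}\Big\|F^\circ-\sum_{i=1}^nw_i\,\eta_F(X_i)\Big\|^2+\sum_{i=1}^n\|w_i\|^2 .
\end{equation}
The first term is a worst-case squared bias and the second is a variance. As $Q_n$ is continuous and strongly convex, it has a unique minimizer $\widehat w$. Our estimate is
$$\widetilde F_n=\sum_{i=1}^n\widehat w_iY_i.$$
Choosing linear weights by such a convex program is a standard device \cite{donoho, juditsky}. The weights depend only on $m$ and the observed curves. For every $F_0\in{\cal F}$,
\begin{equation}\label{equ:cond}
\E\big(\|\widetilde F_n-F_0^\circ\|^2\mid X_1,\ldots,X_n\big)\le\max(L^2,\sigma^2)\,Q_n(\widehat w).
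\end{equation}

\subsection{Rate of convergence}

The upper bound needs a quantitative form of (C1), but no analyticity.
\begin{enumerate}
\item[(C4)] $W$ is twice continuously differentiable in mean square, and $1-\rho(s,t)^2\ge c(s-t)^2$ on $[0,1]^2$ for some $c>0$.
\end{enumerate}

\begin{theorem}\label{thm:up}
Assume (C4) and $\mu,\nu\in C^1$. Uniformly over $F_0\in{\cal F}$, the following hold.
\begin{enumerate}
\item[(i)] If $G$ is the clipping map and (C2) holds, then $\E\|\widetilde F_n-F_0^\circ\|^2=O(\tau_n^{-2m})$.
\item[(ii)] If $G$ is the logistic or standard normal distribution function and (C3) holds, then
$$\E\|\widetilde F_n-F_0^\circ\|^2=O\Big[\big\{(\log n)^{3+2\alpha}/n\big\}^{2m/(2m+3+\alpha)}\Big].$$
\item[(iii)] If $G$ is the clipping map and $R$ is constant, then the estimate (\ref{equ:ridge}), with ${\cal H}(K)=H^m$ and $\lambda=n^{-b}$ for a fixed $b\in(0,1/2]$, satisfies $\E\|\widehat F_{n\lambda}^\circ-F_0^\circ\|^2=O\{(\log n)^{-3m}\}$.
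\end{enumerate}
\end{theorem}

When the assumptions of Theorems \ref{thm:low} and \ref{thm:up}(i) both hold, the minimax rate is therefore $\tau_n^{-2m}$.

\subsection{Examples}

The random line with independent standard normal coefficients has
$$1-\rho(s,t)^2={(s-t)^2\over(1+s^2)(1+t^2)}.$$
Its correlation is analytic, has rank two and satisfies (C4). The correlation $\exp\{-(s-t)^2\}$ is analytic, has infinite rank and also satisfies (C4). The two lead to the same rates, shown in Table \ref{tab1}. The entries follow from the identity
\begin{equation}\label{equ:Lam}
\Lambda(\tau)=\PP(R\,{\cal E}^{3/2}\ge\tau)=\int_0^\infty e^{-x}\,T(\tau x^{-3/2})dx,
\end{equation}
where ${\cal E}$ is an independent standard exponential variable.

\begin{table}[ht]
\begin{center}
\caption{Minimax rates for normal errors, the clipping map, $\mu,\nu\in C^m$ and any analytic correlation satisfying (C4). In the last row, $C^\infty$ paths may replace analyticity.}\label{tab1}
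\vspace{1em}
\begin{tabular}{l|l|l}
\hline\hline
Predictor & Decay of $\Lambda$ & Minimax rate\\ \hline
Gaussian & $-\log\Lambda(\tau)\asymp\tau^{2/3}$ & $(\log n)^{-3m}$\\
Weibull scale, $T(r)=e^{-r^\gamma}$ & $-\log\Lambda(\tau)\asymp\tau^{2\gamma/(3\gamma+2)}$ & $(\log n)^{-3m-2m/\gamma}$\\
Student, $\alpha$ degrees of freedom & $\Lambda(\tau)\asymp\tau^{-\alpha}$ & $n^{-2m/(2m+3+\alpha)}$\\
\hline\hline
\end{tabular}
\end{center}
\end{table}

\section{Discussion}

The results quantify the distinction drawn in \cite{wang} between prediction and estimation. The excess prediction risk of (\ref{equ:ridge}) with $\lambda=n^{-1/2}$ is $O(n^{-1/2})$ for every predictor; see (\ref{equ:pred}). For an analytic Gaussian predictor, no estimate of the surface has a polynomial rate.

They also supply a test of linearity of the kind suggested there. Under the linear model, $F_0^\circ$ lies in the subspace $\{\beta(t)(x-1/2)\}$. Given $L$ and $\sigma$, reject when the squared distance from $\widetilde F_n$ to this subspace exceeds $\max(L^2,\sigma^2)Q_n(\widehat w)/\gamma$. By (\ref{equ:cond}) and Markov's inequality, the level over ${\cal F}$ is at most $\gamma$ for every $n$. Under Theorem \ref{thm:up}(i), the power tends to one for alternatives in ${\cal F}$ whose distance from the subspace is of larger order than $\tau_n^{-m}$. We do not claim that this separation rate is optimal.

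Parts (i) and (ii) of Theorem \ref{thm:up} extend to any law $P'$ of $Z$ with $P'\ge cP$, where $P$ is an elliptical law satisfying their assumptions. It suffices to replace $\widetilde\Psi$ in Lemma \ref{lem:boost} by $\E(\widetilde\Psi\mid Z)\,dP/dP'$. For example, the density of $d$ independent Student scores with $\alpha$ degrees of freedom dominates a multiple of the multivariate Student density with $d\alpha$ degrees of freedom. Such scores therefore also give a polynomial rate.

Three cases remain unresolved here. For a Gaussian predictor and a smooth $G$, we have consistency and a lower bound, but not the exact rate. For a Gaussian predictor that is not analytic, the upper bound need not be sharp. We have also not determined the power of the logarithm in Theorem \ref{thm:up}(ii).

\section{Proofs}

The positive constants $c$ and $C$ may change at each occurrence. The Fourier transform is $\hat f(\xi)=\int f(y)e^{-i\xi\cdot y}dy$, and the spectrum of $f$ is the support of $\hat f$. For $0<x<1$, put
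$$v(t,x)=\{G^{-1}(x)-\mu(t)\}/\nu(t).$$
Replacing $(R,\nu)$ by $(CR,\nu/C)$ with $C\geq1$ multiplies $\tau_n$ by a factor in $[1,C]$. We may therefore assume that $T(2)>0$.

\subsection{Proofs of Theorem \ref{thm:id} and Theorem \ref{thm:cons}}

\noindent{\it Proof of Theorem \ref{thm:id}}. Expand $W(t)=\sum_{j\ge1}e_j(t)\zeta_j$ in $L_2(\PP)$ with independent standard normal $\zeta_j$, adding zero terms if the rank is finite. We can arrange that $e_1(t)\ne0$ for almost every $t$. Indeed, for independent standard normal coefficients $\gamma_j$ and each fixed $t$, the sum $\sum2^{-j}\gamma_je_j(t)$ is almost surely nonzero. By Fubini's theorem one realization works for almost every $t$, and we start a new basis with a multiple of $\sum2^{-j}\gamma_j\zeta_j$.

Let $\theta(t)=\{e_j(t)/e_1(t)\}_{j\ge2}$. Since $\sum e_j(t)^2=1$, this sequence determines $\{e_j(t)\}$ up to a common sign. So $|\rho(s,t)|$ is a Borel function of $(\theta(s),\theta(t))$, and it equals one exactly when $\theta(s)=\theta(t)$.

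Assume (C1) and let $\eta_F(X)$ be constant. Then, for some $r>0$, the bounded function $g(t,y)=F(t,G\{\mu(t)+\nu(t)ry\})$ makes $\int g(t,W(t))dt$ almost surely constant. Put $s_d(t)^2=\sum_{j>d}e_j(t)^2$ and let $\zeta$ be standard normal. Conditioning on $\zeta_1,\ldots,\zeta_d$ shows that
\begin{equation}\label{equ:const}
u\mapsto\int_0^1\E\, g\Big(t,\sum_{j\le d}e_j(t)u_j+s_d(t)\zeta\Big)dt
\end{equation}
is constant almost everywhere on $\RR^d$.

Take $\psi$ with $\hat\psi\in C_c^\infty(\RR\setminus\{0\})$ and $k\in C_c^\infty(\RR^{d-1})$. Define a Schwartz function $\varphi$ of integral zero by
$$\hat\varphi(\omega)=\hat\psi(\omega_1)\,k(\omega_2/\omega_1,\ldots,\omega_d/\omega_1).$$
The image of $\varphi(u)du$ under $u\mapsto\sum_{j\le d}e_ju_j$ has Fourier transform $\hat\psi(\xi e_1)k(\theta_2,\ldots,\theta_d)$. Integrating (\ref{equ:const}) against $\varphi$ therefore gives
$$\int_0^1k\big(\theta_2(t),\ldots,\theta_d(t)\big)a_d(t)dt=0,\qquad a_d(t)=\int\psi(y)\,\E\, g\big(t,e_1(t)y+s_d(t)\zeta\big)dy.$$
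Since $|a_d|\le\|\psi\|_1\|g\|_\infty$, this extends to all bounded Borel $k$.

Fix a $k$ that depends on finitely many coordinates and let $d\to\infty$. Translation is continuous in $L_1$, so $a_d(t)\to a(t)=\int\psi(y)g(t,e_1(t)y)dy$. By dominated convergence, the image of the measure $a(t)dt$ under $\theta$ is zero. By (C1), $\theta$ is injective on a Borel set of full measure. An injective Borel map takes Borel sets to Borel sets by the Lusin--Souslin theorem, so $a=0$ almost everywhere.

Apply this to a countable set of $\psi$ that is $L_1$-dense among those allowed. For almost every $t$, the spectrum of $g(t,\cdot)$ is then contained in $\{0\}$. Hence $g(t,\cdot)$ is almost everywhere a bounded polynomial, that is, a constant. This gives $F^\circ=0$ for either type of $G$.

Now let (C1) fail and let $G$ be smooth. Regard $t$ as uniform on $[0,1]$ and put $a(t)=t-\E\{t\mid\theta(t)\}$. This bounded function is not almost everywhere zero, for otherwise $\theta$ would be injective outside a null set. Take a nonzero even $\psi\in C_c^\infty(\RR)$ and set
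\begin{equation}\label{equ:null}
F(t,x)=a(t)\psi\{v(t,x)\},
\end{equation}
with $F=0$ at $x=0,1$. Then $F^\circ\ne0$. As $\psi$ is even, $\E\psi\{V(s)\}\psi\{V(t)\}$ is a function of $|\rho(s,t)|$, and thus of $(\theta(s),\theta(t))$. Since $a$ is orthogonal to all bounded functions of $\theta$, we get $\E\eta_F(X)^2=0$. \qed\\

\noindent{\it Proof of Theorem \ref{thm:cons}}. (i) Write $\eta_F(X_i)=\langle F,\Phi_i\rangle_{{\cal H}(K)}$, where $\|\Phi_i\|_{{\cal H}(K)}\le C$. Let $\Sigma_n=n^{-1}\sum\Phi_i\otimes\Phi_i$ and $\Sigma=\E\Sigma_n$. Then
$$\Delta:=\widehat F_{n\lambda}-F_0=(\Sigma_n+\lambda)^{-1}\Big(-\lambda F_0+{1\over n}\sum_{i=1}^n\epsilon_i\Phi_i\Big).$$
Given the curves, the mean of $\|\Delta\|^2_{{\cal H}(K)}$ is at most $L^2+\sigma^2\tr\Sigma_n/(n\lambda^2)\le C$. The conditional mean of $\langle\Delta,\Sigma_n\Delta\rangle$ is at most $\lambda L^2+\sigma^2\tr\Sigma_n/(n\lambda)\le C\lambda$. Also $\E\|\Sigma_n-\Sigma\|_{\rm HS}\le Cn^{-1/2}$. Hence
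\begin{equation}\label{equ:pred}
\E\|\Delta\|^2_{{\cal H}(K)}\le C,\qquad \E\langle\Delta,\Sigma\Delta\rangle\le C\lambda.
\end{equation}
It remains to show that for each $\varepsilon>0$ there is a $C_\varepsilon$ with
$$\|F^\circ\|_\infty^2\le\varepsilon\|F\|^2_{{\cal H}(K)}+C_\varepsilon\langle F,\Sigma F\rangle\quad\mbox{for all }F\in{\cal H}(K).$$
If not, there are $F_l$ of unit norm with $\|F_l^\circ\|^2_\infty\ge\varepsilon$ and $\E\eta_{F_l}(X)^2\to0$. They are bounded and equicontinuous because $K$ is continuous. A uniform limit of a subsequence contradicts Theorem \ref{thm:id}.

(ii) It suffices to make $a$ in (\ref{equ:null}) smooth. If $\rho\equiv1$, any smooth $a\ne0$ of integral zero works. Otherwise $t\mapsto W(t)\in L_2(\PP)$ is analytic and not constant. Its derivative then has finitely many zeros, and each time is perfectly correlated with only finitely many others.

The set $\{(s,t):s\ne t,\ |\rho(s,t)|=1\}$ is uncountable, since (C1) fails. It therefore has a nonisolated point $(s_0,t_0)\in(0,1)^2$ with $W'(s_0)\ne0$ and $W'(t_0)\ne0$ in $L_2(\PP)$. Let $\iota=\rho(s_0,t_0)$. Near this point, the equation $\E[W'(t_0)\{W(t)-\iota W(s)\}]=0$ defines an analytic function $t=\gamma(s)$. Its graph contains all nearby points of the set. By analyticity, $W(\gamma(s))=\iota W(s)$ near $s_0$, and so $\gamma'(s_0)\ne0$. Let $a$ equal a narrow smooth bump $\chi$ near $t_0$, equal $-(\chi\circ\gamma)|\gamma'|$ near $s_0$, and vanish elsewhere. A change of variables gives $\eta_F(X)=0$. \qed

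\subsection{Proof of Theorem \ref{thm:low}}

Choose compact intervals $I\subset(0,1)$ and $J\subset\RR$ such that $\mu(t)+\nu(t)J\subset[1/4,3/4]$ for $t\in I$. For each integer $N\ge m$ there are smooth $[0,1]$-valued functions $\chi$ and $\psi$, supported in $I$ and $J$ and equal to one on their middle thirds, such that
\begin{equation}\label{equ:cut}
\|\chi^{(j)}\|_\infty,\ \|\psi^{(j)}\|_\infty\le(CN)^j,\qquad 0\le j\le N.
\end{equation}
One convolves an indicator $N$ times with a mollifier of width $c/N$; see \cite[Section 1.4]{hormander}. Let $F_\omega(t,x)=\chi(t)\cos(\omega t)\psi\{v(t,x)\}$, with $F_\omega=0$ at $x=0,1$. Then
$$\eta_\omega:=\eta_{F_\omega}(X)=\int_0^1\cos(\omega t)\chi(t)\psi\{RW(t)\}dt.$$

{\it Step 1: crossings.} Put
$$\Xi=\int_0^1R|W'(t)|\,1\{RW(t)\in J\}dt=\int_J\#\{t:RW(t)=y\}dy.$$
Suppose that $W$ takes a value $z$ at least $8l$ times. Then one of $l$ equal subintervals contains eight of these times. At its midpoint, $|W-z|\le\|W^{(8)}\|_\infty l^{-8}$ by the interpolation remainder formula. The probability of this event is at most $\PP(\|W^{(8)}\|_\infty>l)+l\cdot l^{-7}\le Cl^{-6}$, uniformly in $z$. Hence $\E(\Xi^4\mid R)\le C$.

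{\it Step 2: integration by parts.} Suppose first that $\rho$ is analytic. Cauchy's estimates bound the standard deviation of $W^{(j)}(t)$ by $C^jj!$. Use $\|W^{(j)}\|_\infty\le|W^{(j)}(0)|+\int_0^1|W^{(j+1)}|$ and Minkowski's inequality. For a large constant $C_0$, the variable $M=\sum_{j\ge1}\|W^{(j)}\|_\infty/(C_0^jj!)$ then satisfies $(\E M^p)^{1/p}\le C\sqrt p$ for $p\ge1$.

In Fa\`a di Bruno's formula for the $j$th derivative of $\psi(RW)$, $j\le N$, the part containing $\psi^{(l)}$ is at most
$$(CN)^l(RM)^lC_0^j\,{j!\over l!}\binom{j-1}{l-1}\le C^Nj!\,(RM)^l,$$
because $N^l/l!\le e^N$. The part with $l=j=N$ is $\psi^{(N)}(RW)(RW')^N$. Treating it separately and using Leibniz's rule, we find
$$\int_0^1\Big|{d^N\over dt^N}\{\chi\,\psi(RW)\}\Big|dt\le(CN)^N(1+RM)^{N-1}(1+\Xi).$$
The corresponding integral for the first derivative is at most $CN(1+\Xi)$. Integrate by parts either once or $N$ times, and apply the Cauchy--Schwarz inequality. With $\bar R=\max(R,1)$, this gives
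\begin{equation}\label{equ:osc}
\E(\eta_\omega^2\mid R)\le C^N\omega^{-2}\min\big\{1,(N^{3/2}\bar R/\omega)^{2N-2}\big\}.
\end{equation}
If $W$ only has $C^\infty$ paths, the same argument with $M=\sum_{j\le N}\|W^{(j)}\|_\infty$ proves (\ref{equ:osc}) for each fixed $N$, with a constant depending on $N$.

{\it Step 3: choice of $N$.} Let $\tau=\tau_n$. We claim that for some $N\le C\tau$ and a constant $C_*$,
\begin{equation}\label{equ:small}
\E\eta_\omega^2\le C\tau^{-2}\Lambda(\tau)\quad\mbox{for all }\omega\ge C_*\tau.
\end{equation}
Under (C3), take $N=m+\lceil\alpha\rceil$. Then $2N-2>\alpha$, so (\ref{equ:osc}) gives $\E\eta_\omega^2\le C\omega^{-2-\alpha}$, while $\Lambda(\tau)\asymp\tau^{-\alpha}$.

Under (C2), let $r_*$ maximize $S(r)\exp\{-(\tau/r)^{2/3}\}$. Put $x=(\tau/r_*)^{2/3}$ and $\beta=2x/3$. Comparison with $r=1$ gives $x\le\tau^{2/3}+C$. The first-order condition in the variable $\log r$, together with concavity, gives
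$$S(r)\le S(r_*)(r_*/r)^\beta\quad\mbox{for all }r>0.$$
Take $N=m+\lceil\beta\rceil$, $p=2N-2\ge2\beta$ and $b=\omega N^{-3/2}$. Since $\PP(\bar R\ge r)\le CS(r)$,
$$\E\min\{1,(\bar R/b)^p\}=\int_0^1pu^{p-1}\PP(\bar R\ge bu)du\le CS(r_*)(r_*/b)^\beta=CS(r_*)(\tau/\omega)^\beta(N/x)^x.$$
Now $(N/x)^x\le e^N$ and $N\le\beta+m+1$. Thus $\E\eta_\omega^2\le C\omega^{-2}S(r_*)(C\tau/\omega)^\beta$. For $C_*$ large, this is at most $C\tau^{-2}S(r_*)e^{-x}$. Finally $T(r_*)e^{-x}\le\Lambda(\tau)$, which proves (\ref{equ:small}).

{\it Step 4: a hypercube.} Let $\ell$ be the length of the middle third of $I$. Let $\Omega$ be the set of multiples of $2\pi/\ell$ in $[C_*\tau,2C_*\tau]$, so that $|\Omega|\asymp\tau$. For $a\in\{0,1\}^\Omega$ put
$$F_{(a)}=\varepsilon\sum_{\omega\in\Omega}a_\omega F_\omega,\qquad\varepsilon^2=c_0\tau^{-2m-1}.$$
Orthogonality over a period, (\ref{equ:cut}) and $N\le C\tau$ give $\|F_{(a)}\|_{H^m}^2\le C\varepsilon^2\tau^{2m+1}$. So $F_{(a)}\in{\cal F}$ if $c_0$ is small.

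For $t\in I$, the function $\psi\{v(t,\cdot)\}$ takes each of the values $0$ and $1$ on a set of length at least $c$. Integrating over the middle third of $I$ gives $\|F_{(a)}^\circ-F_{(a')}^\circ\|^2\ge c\varepsilon^2d_H(a,a')$, where $d_H$ is the Hamming distance. By (\ref{equ:small}) and (\ref{equ:tau}), the Kullback--Leibler divergence between neighboring vertices is at most $Cn\varepsilon^2\tau^{-2}\Lambda(\tau)=Cc_0$.

Assouad's lemma \cite[Theorem 2.12]{tsybakov} says that, when these divergences are bounded, every estimate $\hat a$ has $\max_a\E\, d_H(\hat a,a)\ge c|\Omega|$. Apply it to the vertex whose centered surface is nearest to $\check F$. The maximal risk of $\check F$ is then at least $c\varepsilon^2\tau\asymp\tau^{-2m}$. \qed

\subsection{An inversion formula}

The next proposition is the main step in the upper bound. It constructs random weights whose covariance with the response recovers the surface at resolution $1/\tau$.

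Fix $A\ge1$. Call a Borel function $g(t,v)$ {\it admissible} if, for almost every $t$, it is absolutely continuous in $v$, zero for $v\le-A$ and constant for $v\ge A$, and if $D(t)=\|\partial_vg(t,\cdot)\|_{L_2(\RR)}$ is square integrable. Then $|g(t,v)|\le CD(t)$.

\begin{proposition}\label{prop:inv}
Assume (C4), and suppose that $T(\kappa x)\le T(x)/2$ for some $\kappa>1$ and all $x\ge1$. There are constants $N_0,\tau_0,C,C_1$, depending only on $\rho$, $A$ and $\kappa$, with the following property. Let $\tau\ge\tau_0$, and let $N\in[N_0,\tau^{2/3}]$ be an integer with $T(\tau N^{-3/2})>0$. Then there are centered random variables $\Psi(s,v)$, for $s\in[0,1]$ and $|v|\le A$, and probability densities $k_s$ on $[0,1]$, such that
\begin{equation}\label{equ:var}
k_s(t)\le{C\tau\over(1+\tau|t-s|)^4},\qquad\E\Psi(s,v)^2\le{\tau^3e^{C_1N}\over T(\tau N^{-3/2})},
\end{equation}
and, for every admissible $g$,
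\begin{equation}\label{equ:bias}
\Big\|\E\Big\{\Psi(s,v)\int_0^1g(t,V(t))dt\Big\}-\int_0^1k_s(t)g(t,v)dt\Big\|_{L_2(ds\,dv)}\le C\tau^{-1}\|D\|_2.
\end{equation}
\end{proposition}

\noindent{\it Proof}. Put
$$q=\tau/N\ge\tau^{1/3},\qquad r=q/\sqrt N\ge1,\qquad\delta=q^{-2/3}.$$
Constants below do not depend on $\tau$, $N$, $s$ or $v$. We call a quantity {\it negligible} if it is $O(\tau^{-2})$. Any bound of the form $\tau^Ce^{CN}q^{-cN}$ is negligible once $N_0$ and $\tau_0$ are large.

{\it Step 1: a kernel in time.} With $\sinc y=(\sin y)/y$, let
$$k(\theta)=\tau\,\sinc^4(\tau\theta/8)\,\sinc^{2N}(q\theta/4).$$
This function is even and has spectrum in $[-\tau,\tau]$. It is at least $c\tau$ for $|\theta|\le1/\tau$, and
\begin{equation}\label{equ:k}
0\le k(\theta)\le C\tau(1+\tau|\theta|)^{-4},\qquad k(\theta)\le\tau\{4/(q|\theta|)\}^{2N}.
\end{equation}

{\it Step 2: kernels in level, each with a spectral gap.} Let $\phi$ be a real even Schwartz function with $\hat\phi=1$ on $[-1,1]$ and $\hat\phi=0$ outside $[-2,2]$. Write $\phi_\xi(y)=\xi\phi(\xi y)$. Let $\xi_j=2^jN$ and $q_j=\tau/\xi_j$ for $0\le j\le j_*$, where $j_*$ is the last index with $\xi_j\le\tau$. For $j\ge1$ put
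$$\psi_j(y)=(\phi_{2\xi_j}-\phi_{\xi_j})(y-v).$$
The remaining low-frequency kernel $\phi_{2N}(y-v)$ has no gap. We create one by changing it outside $[-4A,4A]$.

Nazarov's inequality \cite{nazarov} states that, for an absolute constant $C$, all $f\in L_2(\RR)$ and all sets $E_1,E_2$ of finite measure,
$$\|f\|_2^2\le Ce^{C|E_1||E_2|}\Big(\int_{\RR\setminus E_1}|f|^2+\int_{\RR\setminus E_2}|\hat f|^2\Big).$$
Let $\chi$ be a fixed smooth $[0,1]$-valued function, equal to one on $[-4A,4A]$ and supported in $[-5A,5A]$. Let $\Pi$ be the orthogonal projection onto functions with spectrum in $[-2N,2N]$. By the inequality, $\Pi(1-\chi)\Pi\ge e^{-CN}$ on the range of $\Pi$. Put
$$p(y)=\sinc^N\{y/(4A)\},\qquad f(y)={\chi(y)\over p(y)}\int_y^\infty\phi_{2N}(y'-v)dy'.$$
Since $p\ge e^{-CN}$ on $[-5A,5A]$, we have $\|f\|_{H^2(\RR)}\le e^{CN}$. Solve $\Pi(1-\chi)f_1=\Pi f$ for $f_1$ in the range of $\Pi$, and set
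$$\Gamma=f-(1-\chi)f_1,\qquad\psi_0=-(p\Gamma)'.$$
Then $\Pi\Gamma=0$ and $\|\Gamma\|_{H^2(\RR)}\le e^{CN}$. The spectrum of $p$ lies in $[-N,N]$. Consequently
\begin{equation}\label{equ:gap}
\hat\psi_j=0\ \mbox{ on }[-\xi_j,\xi_j],\qquad0\le j\le j_*.
\end{equation}
For $|y|\le4A$, the functions $\psi_0$ and $\phi_{2N}(\cdot-v)$ have the same value at $y$ and the same integral over $[y,\infty)$. By integration by parts, they have the same integral against an admissible $g(t,\cdot)$. Therefore
\begin{equation}\label{equ:sum}
\sum_{j=0}^{j_*}\int\psi_j(y)g(t,y)dy=\{\phi_{2\xi_{j_*}}*g(t,\cdot)\}(v).
\end{equation}

Let $\psi_j^\sharp$ have Fourier transform $|\xi|\hat\psi_j(\xi)$. For $j\ge1$, scaling gives
$$\|\psi_j\|_1\le C,\quad\|\psi_j^\sharp\|_1\le C\xi_j,\quad\int|\xi||\hat\psi_j|^2\le C\xi_j^2,\quad\int_{|y|>A+q_j}|\psi_j^\sharp|\le C\tau^{-3}.$$
For $j=0$, let ${\sf H}$ denote the Hilbert transform. Multiplication by $p$ preserves the signs of the frequencies of $\Gamma$, so $\psi_0^\sharp=-(p\,{\sf H}\Gamma)''$. The functions $p,p',p''$ are bounded by $e^{CN}(1+|y|)^{-N}$. By the Cauchy--Schwarz inequality, the first three quantities in the last display are at most $e^{CN}$ for $j=0$, and the fourth is at most $e^{CN}q^{1-N}$.

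{\it Step 3: backprojection.} Define
$$\varphi_j(u_1,u_2)={1\over2\pi}\int k(\theta)\psi_j^\sharp(u_1+\theta u_2)d\theta.$$
Its Fourier transform in $u_1$ is $(2\pi)^{-1}|\xi|\hat\psi_j(\xi)\hat k(\xi u_2)$. By (\ref{equ:gap}), $\varphi_j$ vanishes for $|u_2|>q_j$. It is thus integrable, with $\hat\varphi_j(\xi,\omega)=\hat\psi_j(\xi)k(\omega/\xi)$ and $\int\varphi_j=0$. Comparing Fourier transforms of image measures gives, for every bounded Borel $f$,
\begin{equation}\label{equ:slice}
\int\varphi_j(u)f(au_1+bu_2)du=k(b/a)\int\psi_j(y)f(ay)dy,
\end{equation}
where both sides are zero if $a=0$. Plancherel's theorem gives
$$\|\varphi_j\|_2^2=(2\pi)^{-2}\|k\|_2^2\int|\xi||\hat\psi_j|^2\le e^{CN}\tau\xi_j^2.$$
Moreover,
\begin{equation}\label{equ:trunc}
\int_{|u_1|>A+2q_j}|\varphi_j|\le Cq_j\Big(\int_{|y|>A+q_j}|\psi_j^\sharp|+\|\psi_j^\sharp\|_1\int_{|\theta|>1}k\Big),
\end{equation}
which is negligible by Step 2 and (\ref{equ:k}).

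{\it Step 4: the weights and their variance.} Fix $s$. By (C4), $\E W'(s)^2\ge c$. The variables $\zeta_1=W(s)$ and $\zeta_2=W'(s)/\{\E W'(s)^2\}^{1/2}$ are independent standard normal, since $W$ has constant variance. Given $R$, the vector $U=R(\zeta_1,\zeta_2)$ has density $\pi_R(u)=(2\pi R^2)^{-1}\exp\{-|u|^2/(2R^2)\}$.

Let $r_j=\min(r,q_j)\ge1$ and ${\cal A}_j=\{r_j\le R<\kappa r_j\}$, so that $\PP({\cal A}_j)\ge T(r_j)/2$. Define
$$\Psi_j={1({\cal A}_j)\over\PP({\cal A}_j)}\ {\varphi_j(U)\,1(|U_1|\le A+2q_j)\over\pi_R(U)}.$$
Where $\Psi_j\ne0$ we have $|U|\le Cq_j\le C\sqrt N\,r_j$. Since also $r_j\xi_j\le\tau$,
$$\E\Psi_j^2\le e^{CN}r_j^2\|\varphi_j\|_2^2/T(r_j)\le e^{CN}\tau^3/T(r_j).$$
At most $1+\log_2N$ indices have $r_j=r$. For the others, the assumption on $T$ bounds $T(r_j)^{-1/2}$ by $T(r)^{-1/2}$ times a geometrically decreasing sequence. By Minkowski's inequality,
\begin{equation}\label{equ:vsum}
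\E\Big(\sum_j\Psi_j\Big)^2\le e^{CN}\tau^3/T(r).
\end{equation}

{\it Step 5: the mean.} Write $W(t)=a(t)\zeta_1+b(t)\zeta_2+d(t)\zeta_t^*$, where $d\ge0$ and $\zeta_t^*$ is standard normal and independent of $(\zeta_1,\zeta_2)$. Then $a(t)=\rho(s,t)$ and $a^2+b^2+d^2=1$. Put $\theta=b/a$, with $\theta=\infty$ and $k(\theta)=0$ when $a=0$. Taylor's formula in $L_2(\PP)$ gives a constant $\delta_0$ such that
\begin{equation}\label{equ:taylor}
a\ge1/2,\qquad|\theta|\asymp|t-s|,\qquad(1-a)+d\le C(t-s)^2\qquad\mbox{for }|t-s|\le\delta_0.
\end{equation}
For $|t-s|>\delta_0$, (C4) gives $b^2+d^2\ge c$, so either $|\theta|\ge c$ or $d\ge c$. We take $\tau_0$ so large that $\delta\le\delta_0$.

By (\ref{equ:trunc}), $\E\Psi_j$ is negligible. By (\ref{equ:slice}) and (\ref{equ:trunc}), the covariance of $\Psi_j$ with $\int g(t,V(t))dt$ equals
\begin{equation}\label{equ:mean}
\int_0^1k\{\theta(t)\}\ \E_j\int\psi_j(y)\,g\big(t,a(t)y+R\,d(t)\zeta\big)dy\ dt,
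\end{equation}
up to a negligible multiple of $\|D\|_2$. Here $\E_j$ averages over $R$ given ${\cal A}_j$ and over an independent standard normal $\zeta$.

{\it Distant times.} Let $|t-s|>\delta$. If $|\theta|\ge c\delta$, then $k(\theta)\|\psi_j\|_1\le\tau e^{CN}q^{-2N/3}$, which is negligible. Otherwise $d\ge c$. Let $n_z$ be the normal density with standard deviation $z=Rd$, and let $m_j$ be the image of $\psi_j(y)dy$ under $y\mapsto ay$. Given $R$, the inner expression in (\ref{equ:mean}) is the integral of $g(t,\cdot)$ against $m_j*n_z$. As $|a|\le1$, (\ref{equ:gap}) implies $m_j*\phi_{\xi_j/2}=0$. Thus
$$\|m_j*n_z\|_1\le\|\psi_j\|_1\,\|n_z-n_z*\phi_{\xi_j/2}\|_1\le e^{CN}\exp(-cz^2\xi_j^2).$$
The last bound follows by scaling to $z=1$ and using $\|f\|_1\le C\|\hat f\|_{H^1(\RR)}$. On ${\cal A}_j$ we have $z\xi_j\ge cr_j\xi_j\ge cq\sqrt N$, so the bound remains negligible after multiplication by $k\le\tau$. Distant times therefore contribute a negligible multiple of $\|D\|_2$ to (\ref{equ:mean}).

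{\it Nearby times.} Let $|t-s|\le\delta$. Now put $z=Rd\zeta$ and $\Delta(y)=g(t,ay+z)-g(t,y)$. By (\ref{equ:taylor}), the event $|z|>A$ has conditional probability at most
$$2\exp\{-c/(r^2\delta^4)\}=2\exp(-cNq^{2/3}).$$
Its contribution is again a negligible multiple of $\|D\|_2$.

If $|z|\le A$, then $\Delta$ vanishes outside $[-4A,4A]$, so it does not meet the exponentially large part of $\psi_0$. Integrating $\partial_vg$ from $y$ to $ay+z$ gives $\|\Delta\|_2\le C(|z|+1-a)D(t)$. On $[-4A,4A]$, every $\psi_j$, including $\psi_0$, is a convolution kernel in $y-v$ with bounded $L_1$ norm. Young's inequality therefore bounds the $L_2(dv)$ norm of $\int\psi_j\Delta$ by $C\|\Delta\|_2$. Also $\E_j|z|+1-a\le Cr_j(t-s)^2$.

It follows that replacing $g(t,ay+z)$ by $g(t,y)$ in the nearby part of (\ref{equ:mean}) causes a further error of $L_2(dv)$ norm at most
$$Cr_j\int_0^1\tau(1+\tau|t-s|)^{-4}(t-s)^2D(t)dt.$$
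The $L_2(ds)$ norm of this is at most $Cr_j\tau^{-2}\|D\|_2$. Since $\sum_jr_j\le2\tau$ and $j_*\le\log_2\tau$, all the errors so far add up to at most $C\tau^{-1}\|D\|_2$.

{\it Conclusion.} After the replacement, the inner integrals add up to (\ref{equ:sum}). This is within $C\tau^{-1}D(t)$ of $g(t,\cdot)$ in $L_2(dv)$, because $2\xi_{j_*}>\tau$. Let $c_s=\int_0^1k\{\theta(t)\}1(|t-s|\le\delta)dt$. By Step 1 and (\ref{equ:taylor}), $c_s\asymp1$ uniformly in $s\in[0,1]$. Set
$$k_s(t)=c_s^{-1}k\{\theta(t)\}1(|t-s|\le\delta),\qquad\Psi(s,v)=c_s^{-1}\sum_j(\Psi_j-\E\Psi_j).$$
One more use of Young's inequality in $s$ gives (\ref{equ:bias}). The bounds (\ref{equ:var}) follow from (\ref{equ:k}) and (\ref{equ:vsum}). \qed

\subsection{Proof of Theorem \ref{thm:up}}

We first show that an inversion with first-order accuracy is enough.

\begin{lemma}\label{lem:boost}
Let $\Psi$ be a centered $L_2$-valued function of $(R,W)$ with $\E\|\Psi\|^2\le{\cal V}$. Suppose that
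\begin{equation}\label{equ:first}
\|F^\circ-\E\{\Psi\eta_F(X)\}\|\le h\|F\|_{H^1}\quad\mbox{for all }F\in H^m.
\end{equation}
Then there is a $\widetilde\Psi$ with $\E\|\widetilde\Psi\|^2\le4{\cal V}$ and
\begin{equation}\label{equ:high}
\|F^\circ-\E\{\widetilde\Psi\eta_F(X)\}\|\le Ch^m\|F\|_{H^m}\quad\mbox{for all }F\in H^m.
\end{equation}
Moreover, $\sup_{F_0\in\cal F}\E\|\widetilde F_n-F_0^\circ\|^2\le C(h^{2m}+{\cal V}/n)$.
\end{lemma}

\noindent{\it Proof}. Put ${\sf A}F=\E\{\Psi\eta_F(X)\}$. As $\Psi$ is centered, ${\sf A}F={\sf A}F^\circ$. Since $\|F^\circ\|_{H^m}\le C\|F\|_{H^m}$, we may assume that $F=F^\circ$. By compact embedding, the space of such functions has a basis that is orthonormal in $L_2$ and orthogonal in $H^m$.

Let $C_2$ be the constant in the interpolation inequality $\|F\|_{H^1}\le C_2\|F\|^{1-1/m}\|F\|_{H^m}^{1/m}$. Let ${\sf P}$ be the $L_2$ projection onto the basis elements of $H^m$ norm at most $(2C_2h)^{-m}$. On the range of ${\sf P}$, (\ref{equ:first}) gives $\|F-{\sf PA}F\|\le\|F\|/2$. So ${\sf PA}$ has an inverse ${\sf B}$ there, of norm at most two. Take $\widetilde\Psi={\sf BP}\Psi$. With $F_1=F-{\sf P}F$,
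$$\|F-{\sf BPA}F\|=\|F_1-{\sf BPA}F_1\|\le3\|F_1\|+2h\|F_1\|_{H^1}.$$
Now $\|F_1\|\le(2C_2h)^m\|F\|_{H^m}$ and $\|F_1\|_{H^m}\le\|F\|_{H^m}$. Interpolation yields (\ref{equ:high}).

Since $\widehat w$ minimizes $Q_n$, we may compare it with $w_i=\widetilde\Psi_i/n$, where $\widetilde\Psi_i$ is computed from $(R_i,W_i)$. The operators $F\mapsto\widetilde\Psi_i\eta_F(X_i)$ from $H^m$ to $L_2$ are independent and have Hilbert--Schmidt norm at most $C\|\widetilde\Psi_i\|$. Their average therefore differs from its mean by at most $C{\cal V}/n$ in expected squared operator norm. Hence $\E Q_n(\widehat w)\le C(h^{2m}+{\cal V}/n)$, and (\ref{equ:cond}) completes the proof. \qed\\

\noindent{\it Proof of Theorem \ref{thm:up}}. Under (C2), concavity gives $S(\kappa x)\le S(x)S(\kappa)/S(1)$ for $x,\kappa\ge1$. So the tail assumption of Proposition \ref{prop:inv} holds for a large $\kappa$.

For $F\in H^m$, put $f(t,v)=F(t,G\{\mu(t)+\nu(t)v\})$. For the three transformations in the theorem,
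$$\big|G\{\mu(t)+\nu(t)v(s,x)\}-x\big|\le C|t-s|,$$
because $(1+|z|)G'(z)$ is bounded. Moving first in $x$ and then in $t$, we obtain
$$\|f(t,v(s,\cdot))-F(s,\cdot)\|_2\le C|t-s|\,\|\partial_xF(t,\cdot)\|_2+\Big|\int_s^t\|\partial_tF(u,\cdot)\|_2du\Big|.$$
By Minkowski's inequality and the bound on $k_s$,
\begin{equation}\label{equ:avg}
\Big\|\int_0^1k_s(t)f(t,v(s,x))dt-F(s,x)\Big\|_{L_2(ds\,dx)}\le C\tau^{-1}\|F\|_{H^1}.
\end{equation}

(i) Choose $A\ge1$ with $|v(t,x)|\le A$ on the square. Then $g(t,v)=f(t,v)-F(t,0)$ is admissible, with $\|D\|_2\le C\|F\|_{H^1}$. The integral $\int g(t,V(t))dt$ differs from $\eta_F(X)$ by a constant. Evaluate the weights of Proposition \ref{prop:inv} at $(s,v(s,x))$ and center them in $x$. The centering removes the term $\int k_s(t)F(t,0)dt$. By (\ref{equ:bias}) and (\ref{equ:avg}), Lemma \ref{lem:boost} applies with
\begin{equation}\label{equ:hV}
h=C/\tau,\qquad{\cal V}=\tau^3e^{C_1N}/T(\tau N^{-3/2}).
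\end{equation}

By (\ref{equ:Lam}), there is an $x>0$ with $e^{-x/2}T(\tau_nx^{-3/2})\ge\Lambda(\tau_n)/2$. Take
$$\tau=(2C_1)^{-3/2}\tau_n,\qquad N=\min\big\{\lfloor\tau^{2/3}\rfloor,\ N_0+\lceil x/(2C_1)\rceil\big\}.$$
Then $e^{C_1N}\le Ce^{x/2}$. Also, for large $n$, either $\tau N^{-3/2}\le\tau_nx^{-3/2}$ or $\tau N^{-3/2}\le2$. In both cases $T(\tau N^{-3/2})\ge cT(\tau_nx^{-3/2})$. Hence
$${\cal V}\le C\tau_n^3/\Lambda(\tau_n)=Cn\tau_n^{-2m},$$
and Lemma \ref{lem:boost} proves (i).

(ii) Let $B=C_3\log\tau$. Apply Proposition \ref{prop:inv} with $A=1$, $N=N_0$ and $R/B$ in place of $R$. The same $\kappa$ works, so the constants do not depend on $B$, and ${\cal V}\le C\tau^3(B\tau)^\alpha$. Let $g(t,v)=f(t,Bv)-f(t,-B)$ for $|v|\le1$, extended as a constant on each side. Then $\|D\|_2\le C\sqrt B\,\|F\|_{H^1}$.

Use the weight $\Psi(s,v(s,x)/B)$ where $|v(s,x)|\le B$ and zero elsewhere, and center it in $x$. The change of variables from $v$ to $x$ costs another factor $C\sqrt B$. So the error in (\ref{equ:bias}) becomes $CB\tau^{-1}\|F\|_{H^1}$.

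For each $s$, the set of $x$ with $|v(s,x)|>B$ has length at most $Ce^{-cB}$. Since $\sup_x|F(t,x)|\le C\|F(t,\cdot)\|_{H^1[0,1]}$, ignoring this set costs at most $Ce^{-cB}\|F\|_{H^1}$. By the Cauchy--Schwarz inequality, $\int g(t,V(t)/B)dt$ differs from $\eta_F(X)$ by a constant plus at most $Ce^{-cB}\|F\|_{H^1}$. These two errors contribute at most $Ce^{-cB}(1+{\cal V}^{1/2})\|F\|_{H^1}$, which is $O(\tau^{-1})\|F\|_{H^1}$ for $C_3$ large.

Together with (\ref{equ:avg}), this proves (\ref{equ:first}) with $h=C\tau^{-1}\log\tau$ and ${\cal V}\le Ch^{-3-\alpha}\{\log(1/h)\}^{3+2\alpha}$. Choose $h\asymp\{(\log n)^{3+2\alpha}/n\}^{1/(2m+3+\alpha)}$ in Lemma \ref{lem:boost}.

(iii) Take $N=\lfloor\tau^{2/3}\rfloor$ in (\ref{equ:hV}), so that ${\cal V}\le\exp(C\tau^{2/3})$. By (\ref{equ:high}) and the Cauchy--Schwarz inequality, every $F\in H^m$ satisfies
$$\|F^\circ\|^2\le C\tau^{-2m}\|F\|_{H^m}^2+C\exp(C\tau^{2/3})\,\E\eta_F(X)^2.$$
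Apply this to $F=\widehat F_{n\lambda}-F_0$ and use (\ref{equ:pred}), whose proof holds for any predictor. The risk is at most $C\tau^{-2m}+C\exp(C\tau^{2/3})n^{-b}$. The choice $\tau=(c\log n)^{3/2}$ with $c$ small gives (iii). \qed

\end{document}
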